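# Accelerated Deep Online Optimization with Monotone Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training loss of a rectifier network has kinks and is not convex. Balduzzi proposed that its convergence to critical points is governed by the regret of the individual units. The best published guarantee that is independent of network size is the generic one for Lipschitz functions: $O(\delta^{-1}\epsilon^{-3})$ gradients to reach a $(\delta,\epsilon)$-critical point. We prove a faster local-to-global theorem. For $\delta\le\epsilon$, units that separately minimize regret on their momenta reach such a point in $O(\delta^{-1}\epsilon^{-3/2})$ rounds. The total arithmetic is that of $O(\delta^{-1}\epsilon^{-9/5})$ backpropagation passes, and of $O(\delta^{-1}\epsilon^{-3/2})$ passes once width times sample size exceeds $\epsilon^{-3/2}$. For bounded depth, weight norm and weight sharing, the constants do not depend on width, input dimension or sample size. The proof rests on a single direction in parameter space along which every gate opens once, on every example.

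## 1 Introduction

Rectifier networks are trained with gradient methods, although the classical guarantees for those methods do not cover them. Balduzzi [1] approached the problem by treating units as players in a game. His main theorem has two parts. First, no-regret play approaches a coarse correlated equilibrium, in which deviations are evaluated with the gates held fixed. Second, regret therefore controls the rate of convergence to critical points.

The second part fails for general no-regret algorithms, as Section 2 shows. Rigorous rates came later, from the theory of Lipschitz functions, and make no use of the network. This paper proves a local-to-global theorem that reaches critical points, and uses the gates to improve on those rates.

### 1.1 Questions about convergence

**Q1. Which notion of critical point?** Subgradient descent converges asymptotically on tame functions [2], and rates for semialgebraic functions are studied in [3]. For general Lipschitz functions, getting near a point with a small subgradient can take exponentially many queries [4]. The standard tractable notion asks for a convex combination of gradients, taken within distance $\delta$, of norm at most $\epsilon$ [5, 6].

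**Q2. What is the generic rate?** Such a point can be found with $O(\delta^{-1}\epsilon^{-3})$ gradients, up to logarithms [6, 7, 8]. The same rate holds with stochastic gradients [9] and, for a related criterion, with convex constraints [10]. Kornowski [11] proves a matching lower bound for zero-respecting algorithms with exact gradients, when $\epsilon$ is at most a small multiple of $\delta$. In dimension $d$, cutting planes give $\tilde O(d\,\delta^{-1}\epsilon^{-2})$ [7].

**Q3. Does network structure help?** Jordan et al. [12] use access to the architecture to derandomize, at the rate $\tilde O(\delta^{-1}\epsilon^{-3})$. Smoothing followed by acceleration is a natural route to faster rates [13], but efficient black-box smoothing loses a factor of about $\sqrt d$ in curvature [4]. To our knowledge, no earlier size-independent bound for deep rectifier networks has an exponent of $1/\epsilon$ below two.

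### 1.2 Outline

#### 1.2.1 Using the gates

Raise all hidden biases together, each at a speed proportional to the weights adjacent to its unit, with later layers moving faster. Then every pre-activation increases, whatever the input. Averaging gradients along this one segment gives a field that is $O(1/\delta)$-Lipschitz, up to an error $O(\delta)$, with no dependence on width. Since the average is one-dimensional, it can be computed by passing piecewise linear functions through the network.

#### 1.2.2 Momentum games

In our game the units choose momenta rather than weights. Their losses are convex without freezing any gate, and the sum of their regrets controls the decrease of the smoothed training loss.

#### 1.2.3 Summary of contribution

**C1. Theorem 1: convergence in $O(\delta^{-1}\epsilon^{-3/2})$ rounds and $O(\delta^{-1}\epsilon^{-9/5})$ passes.** For $\delta>\epsilon$ one uses radius $\epsilon$. The cost is therefore polynomially below $\delta^{-1}\epsilon^{-3}$ for every $\delta\le1$. At $\delta=\epsilon$ it falls from $\epsilon^{-4}$ to $\epsilon^{-14/5}$, and to $\epsilon^{-5/2}$ for wide networks.

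**C2. Unmodified backpropagation.** With only a gradient oracle, $O(\delta^{-1}\epsilon^{-9/4})$ queries suffice. With minibatches, the sample complexity of [9] is attained in $O(\delta^{-1}\epsilon^{-3/2})$ rounds (Corollary 1).

**C3. A localized equilibrium.** We recover the equilibrium inequality of [1], summed over all players, for a signal supported in a ball of radius $O(\delta)$. We also control joint deviations that move the gates (Corollary 2).

#### 1.2.4 Caveat

We treat a fixed training set, a smooth output loss and rectifiers with trainable biases. Weight sharing is allowed. Adversarial data, maxout and max-pooling, which [1] also considers, are not covered. The constants grow exponentially with depth, and we do not claim that the exponents are optimal.

The stochastic method of [9] reads one example per step. Our total arithmetic is smaller than its total when the sample size is below order $\epsilon^{-3/2}$. For larger samples, Corollary 1 matches its work with fewer sequential rounds.

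### 1.3 Related work

Units as players, path-sums and signals come from [1]. Letting an online learner choose increments is the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona [9], who also obtain the exponent $3/2$ for second-order smooth functions. Random scaling and the quadratic term in the learner's loss follow Zhang and Cutkosky [14]. Paying for regret with a gradient step is the linear coupling view of Nesterov acceleration [15]; randomized Nesterov schemes appear in [16].

Removing a kink by integrating over a monotone variable is known as preintegration [17]. Our swept path-sums are Lovász extensions [18] of ordinary path-sums. Exact restrictions of networks to input segments are computed in [19]. The rounding step combines free-knot approximation [20] with Maurey's sampling argument [21], and bias is removed as in [22]. The new ingredients are the direction that makes all gates monotone, the width-independent Lipschitz bound, and the fast computation of the average.

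## 2 Warmup: Two Units

### 2.1 Regret on weights is not enough

Two linear units in series, with squared loss, give $f(w_1,w_2)=\frac12(w_1w_2-2)^2$. Let both action sets be $[-2,2]$.

**Proposition 1 (no regret without criticality).** *There are no-regret algorithms for the two units whose cumulative regrets never exceed $1/2$, while every convex combination of gradients within distance $1/4$ of an iterate has norm greater than $1/4$.*

*Proof.* Both players follow the script $1,-1,1,-1,\dots$. A player switches permanently to online gradient descent if its observed loss function ever departs from the script. These are no-regret algorithms.

On the script, two consecutive rounds cost $1$, whereas a fixed action $v$ costs $v^2+4$. This gives the regret bound. Within distance $1/4$ of $(1,1)$, both partial derivatives are at most $-(2-\frac{25}{16})\frac34<-\frac14$. The point $(-1,-1)$ is symmetric. ∎

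### 2.2 Opening the gates

Now consider $\max(0,b_2+\lambda\max(0,b_1))$ with $|\lambda|\le1$. Add $s\delta/4$ to $b_1$ and $s\delta/2$ to $b_2$, for $s\in[0,1]$. Both pre-activations increase at speed at least $\delta/4$. The gates therefore open once, at times $\tau_1,\tau_2$ that are $O(1/\delta)$-Lipschitz in the biases.

The derivative with respect to $b_1$ is discontinuous, but its average over $s$ is the Lipschitz function $\lambda(1-\max(\tau_1,\tau_2))$. The next section extends this calculation to deep networks.

## 3 Monotone Gates and Convolutional Networks

### 3.1 Rectifier networks

A network of depth $D\ge2$ computes
$$h^0=x,\qquad a^l=W^lh^{l-1}+b^l\quad(l\le D),\qquad h^l=\max(0,a^l)\quad(l<D).$$
Every layer, including the input, has at most $m$ nodes, and there are $N$ hidden nodes. We write $W_{kj}$ for the weight of the edge $j\to k$.

The parameter vector $w\in\mathbb R^d$ consists of weight coordinates and bias coordinates. Each entry of $W^l$ is zero or a weight coordinate, and each entry of $b^l$ is a bias coordinate. Each coordinate is used in exactly one layer, at most $P$ times. Thus $P=1$ for fully connected layers, and $P$ is the number of positions for convolutional layers.

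The training loss on $n$ examples is
$$f(w)=\frac1n\sum_x\ell_x(a^D),\qquad\|x\|\le1 .$$
We assume that $\nabla\ell_x$ is $\beta$-Lipschitz and $\|\nabla\ell_x(0)\|\le\beta$. This covers cross-entropy, and squared loss with bounded labels. Parameters are constrained to a nonempty closed convex set $\mathcal H$ inside the Euclidean ball of radius $R$ about the origin.

Throughout, **$C$ denotes a constant depending only on $D,R,P,\beta$**, which may change between occurrences. On the ball of radius $R+3$ we have $\|W^l\|_F\le C$. By induction over layers, $a^l$, $h^l$ and $\nabla\ell_x(a^D)$ are bounded by $C$ and $C$-Lipschitz in $w$ there. In particular $f$ is $C$-Lipschitz there.

A **pass** is $nm^2$ real arithmetic operations, counting comparisons, square roots and uniform random draws. Up to constants, this is the cost of backpropagation over the training set when the layers are dense and of comparable width. Remark 1 treats other shapes.

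**Definition 1 (critical point).** A point $\bar w\in\mathcal H$ is *$(\delta,\epsilon)$-critical* if there is a distribution $\mathbb P$, the *signal*, on points of differentiability within distance $\delta$ of $\bar w$, such that $\bar g=\mathbb E_{\mathbb P}\nabla f$ satisfies:

1. $\|\bar g+\bar\nu\|\le\epsilon$, where $\bar\nu$ is a convex combination of normal vectors to $\mathcal H$ at points within distance $\delta$ of $\bar w$;
2. $\langle\bar g,\bar w-v\rangle\le\epsilon$ for all $v\in\mathcal H$.

If $\bar w$ is farther than $\delta$ from the boundary, then $\bar\nu=0$ and $\bar w$ is Goldstein stationary in the sense of [6].

### 3.2 Swept path-sums

A *spline* is a continuous piecewise linear function on $[0,1]$. Let $V(\varphi)$ be the absolute value of its initial slope plus the sum of its absolute slope jumps. Then $V$ is a seminorm that bounds every slope. It does not increase under the truncation $\varphi\mapsto\varphi(\cdot\vee\tau)$, where $\vee$ denotes maximum.

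For a strictly increasing spline $a$, the *opening time* $\tau(a)$ is the length of $\{s:a(s)\le0\}$. Note that $\max(0,a)$ differs from $a(\cdot\vee\tau(a))$ by a constant.

**Definition 2 (sweep).** Fix $\delta\in(0,1]$. Let $\mathcal B$ be the ball of radius $R+2$ and put $A=(1+2P^2(R+2)^2)^{1/2}$. For a hidden node $j$ in layer $l$, set
$$c_j(w)^2=\frac1N+\sum_{k\sim j}\big(\|W_{k\cdot}\|^2+\|W_{\cdot k}\|^2\big),\qquad\sigma_j=\rho_lc_j,\qquad\rho_l=\delta(9A)^{l-D}.$$
The sum runs over nodes that share $j$'s bias, including $j$. The vectors $W_{k\cdot}$ and $W_{\cdot k}$ are the incoming and outgoing weights of $k$.

Let $\sigma(w)\in\mathbb R^d$ equal $\sigma_j$ in the bias coordinate of each hidden node $j$, and zero elsewhere. The *sweep* at $w$ is the segment $w+s\sigma(w)$, $s\in[0,1]$.

On $\mathcal B$ we have $\|c\|\le A$ and $\|\sigma\|\le\delta$. The map $c$ is smooth and $\sqrt2P$-Lipschitz, so $\sigma$ is smooth and $C\delta$-Lipschitz. Also $\delta/C\le\rho_l\le\delta$.

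For a fixed example, write $a_j(s)$ and $h_j(s)$ for the values along the sweep. They are splines, since only biases change.

**Lemma 1 (every gate opens once).** *Let $w\in\mathcal B$. Every hidden node satisfies $V(a_j-s\sigma_j)\le\sigma_j/2$. Hence $a_j$ has slope at least $\sigma_j/2$, and $V(h_j)\le3\sigma_j/2$.*

*These bounds persist if each $h_k$ is replaced, before being passed to the next layer, by any spline $\tilde h_k$ with $V(\tilde h_k)\le3V(h_k)$.*

*Proof.* The first bound implies the other two by the properties of $V$. In the first layer, $a_j-s\sigma_j$ is constant. In layer $l>1$, induction and Cauchy–Schwarz give
$$V(a_j-s\sigma_j)\le\sum_k|W_{jk}|\,\tfrac92\rho_{l-1}c_k\le\tfrac92\rho_{l-1}Ac_j=\sigma_j/2.\qquad∎$$

**Lemma 2 (opening times are stable).** *Let $a,a'$ be strictly increasing splines with opening times $\tau,\tau'$. If $a$ has slope at least $\kappa>0$, then $|\tau-\tau'|\le|a(\tau')-a'(\tau')|/\kappa$.*

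*Proof.* If $\tau>\tau'$, then $a(\tau)\le0\le a'(\tau')$. So $a'(\tau')-a(\tau')\ge a(\tau)-a(\tau')\ge\kappa(\tau-\tau')$. The other case is symmetric. ∎

**Definition 3 (swept path-sums).** Fix an example. Let $\tau_j=\tau(a_j)$ and $e=\nabla\ell_x(a^D(0))$. For output nodes $o$ and hidden nodes $j$, define
$$E_o(t)=(1-t)e_o,\qquad E_j(t)=\sum_kW_{kj}E_k(t\vee\tau_j).\tag{1}$$
Let $G_x(w)$ have block $E^l(0)\,(h^{l-1}(0)^\top,1)$ for $(W^l,b^l)$, with tied entries added and fixed entries dropped. Let $G$ be the average of $G_x$ over examples.

Unrolling (1) shows that each path is weighted by $1-\max_j\tau_j$, the fraction of the sweep during which all its gates are open.

**Lemma 3 (path-sums are stable).** *Let $E$ and $E'$ solve (1) with data $(w,e,\tau)$ and $(w',e',\tau')$. Suppose $w,w'\in\mathcal B$, $\|e\|,\|e'\|\le C$, and $\tau,\tau'\in[0,1]^N$. Then*
$$\sum_j\|E_j-E_j'\|_\infty^2\le C\Big(\|w-w'\|^2+\|e-e'\|^2+\sum_{j\text{ hidden}}c_j(w)^2(\tau_j-\tau_j')^2\Big).$$

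*Proof.* Downward induction and Cauchy–Schwarz give
$$V(E_j)\le V\Big(\sum_kW_{kj}E_k\Big)\le Cc_j(w)\tag{2}$$
for hidden nodes, and likewise for $E'$ with $c_j(w')$. All these splines vanish at $1$, so $\|E'(t)\|\le C$. Changing $\tau_j$, then $E_k$, then $W_{kj}$ in (1) gives
$$\|E_j-E'_j\|_\infty\le Cc_j|\tau_j-\tau'_j|+c_j\Big(\sum_k\|E_k-E'_k\|_\infty^2\Big)^{1/2}+C\|W_{\cdot j}-W'_{\cdot j}\|,$$
where $k$ runs over the next layer. Square, sum over the layer of $j$, and induct downward. ∎

**Proposition 2 (structure of the sweep).** *For $w\in\mathcal B$, the loss $f$ is differentiable at all but finitely many points of the sweep. Put*
$$F(w)=\int_0^1f(w+s\sigma(w))\,ds,\qquad\bar G(w)=\int_0^1\nabla f(w+s\sigma(w))\,ds.$$
*Then for $w,w'\in\mathcal B$:*

1. *$F$ is differentiable at $w$, and both $\nabla F(w)$ and $\bar G(w)$ are within $C\delta$ of $G(w)$.*
2. *$\|G(w)\|\le C$ and $\|G(w)-G(w')\|\le(C/\delta)\|w-w'\|$.*

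*Proof.* By Lemma 1, each hidden pre-activation vanishes at most once on each example. At all other points of the sweep the gates are locally constant, so $f$ is differentiable. The gradient of one example has blocks $e^l(s)(h^{l-1}(s)^\top,1)$, where
$$e^D(s)=\nabla\ell_x(a^D(s)),\qquad e_j(s)=\mathbf 1[s>\tau_j]\sum_kW_{kj}e_k(s).\tag{3}$$

Replacing $e^D(s)$ and $h^{l-1}(s)$ by their values at $s=0$ changes these blocks by at most $C\delta$. After this replacement, the integrals $\int_t^1e_j(s)\,ds$ solve (1). Hence $\|\bar G-G\|\le C\delta$, and $G$ is bounded.

By dominated convergence, $F$ is differentiable with
$$\nabla F(w)=\int_0^1(I+s\sigma'(w))^\top\nabla f(w+s\sigma(w))\,ds.$$
Since $\|\sigma'\|\le C\delta$, part 1 follows.

For the Lipschitz bound, fix an example and mark quantities along the sweep at $w'$ with primes. We have $\|h^{l-1}(s)-h'^{\,l-1}(s)\|\le C\|w-w'\|$ uniformly in $s$. Therefore
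$$\|a_j-a_j'\|_\infty\le C\|W_{j\cdot}-W'_{j\cdot}\|+|b_j-b_j'|+|\sigma_j(w)-\sigma_j(w')|+Cc_j\|w-w'\|.$$
The squares of these bounds sum to at most $C\|w-w'\|^2$. Lemma 2, with $\kappa=\rho_lc_j(w)/2$, now gives
$$\sum_jc_j(w)^2(\tau_j-\tau'_j)^2\le C\delta^{-2}\|w-w'\|^2.$$
By Lemma 3, $E^l(0)$ is $(C/\delta)$-Lipschitz. It is also bounded, and $h^{l-1}(0)$ is bounded and $C$-Lipschitz. Part 2 follows. ∎

### 3.3 Backpropagation on splines

The field $G_x$ can be computed exactly by passing splines forward and then backward through the network. A spline may acquire $N$ knots on the way. We keep splines short by rounding them at random.

**Lemma 4 (rounding).** *Given a spline $\varphi$ with $k$ knots and an integer $p\ge1$, one can draw, in $O(k+p)$ operations, a spline $\tilde\varphi$ with $O(p)$ knots such that*
$$\mathbb E\tilde\varphi=\varphi,\qquad\|\tilde\varphi-\varphi\|_\infty\le V(\varphi)/p^2,\qquad V(\tilde\varphi)\le3V(\varphi).$$

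*Proof.* Scan the knots, and cut whenever the absolute slope jumps since the last cut total more than $V(\varphi)/p$. Also cut at the multiples of $1/p$. This gives at most $2p$ cells. Each cell $I$ has length at most $1/p$, and its interior jumps $\kappa_r$ satisfy $M_I:=\sum_r|\kappa_r|\le V(\varphi)/p$.

Let $\varphi_0$ interpolate $\varphi$ linearly between the cuts. Its slopes are averages of $\varphi'$ over consecutive cells, so $V(\varphi_0)\le V(\varphi)$.

On $I$ we have $\varphi-\varphi_0=\sum_r\kappa_rT_r$, where $T_r$ is the tent supported on $I$ with slope jump $1$ at knot $r$. It satisfies $|T_r|\le|I|/4$ and $V(T_r)\le2$. In each cell with $M_I>0$, replace the sum by the single term $M_I\operatorname{sign}(\kappa_r)T_r$, chosen with probability $|\kappa_r|/M_I$.

The result is unbiased. Its error on $I$ is at most $M_I|I|/2$, and the tents add at most $2V(\varphi)$ to the seminorm. ∎

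**Proposition 3 (spline backpropagation).** *For every $w\in\mathcal B$, example $x$ and $\xi>0$, one can draw an unbiased estimate of $G_x(w)$ with mean squared error at most $C\xi^2$. The expected number of operations is at most*
$$Cm^2\min\{m,\;1+\xi^{-1/2}m^{-1/4}\}.$$

*Proof.* At hidden node $j$ we apply Lemma 4 with $p_j=\lceil\sqrt{c_j/\xi}\,\rceil$, always with fresh randomness. Write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

*Forward phase.* Starting from the input, compute
$$\hat a_j(s)=\sum_kW_{jk}\tilde h_k(s)+b_j+s\sigma_j,\qquad\hat h_j=\max(0,\hat a_j),$$
and round $\hat h_j$ to $\tilde h_j$. By Lemma 1, $\hat a_j$ has slope at least $\sigma_j/2$, and
$$\|\tilde h_j-\hat h_j\|_\infty\le C\delta c_j/p_j^2\le C\delta\xi.$$

We claim that $\|\hat a_j(s)-a_j(s)\|_{L^2}\le C\delta\xi c_j$ for every fixed $s$. The error is zero in the first layer. In later layers,
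$$\hat a_j-a_j=\sum_kW_{jk}(\hat h_k-h_k)+\sum_kW_{jk}(\tilde h_k-\hat h_k).$$
By induction, the first sum has $L^2$ norm at most $C\delta\xi\sum_k|W_{jk}|c_k\le C\delta\xi c_j$. Given the $\hat h_k$, the terms of the second sum are independent and centered. Its $L^2$ norm is therefore at most $C\delta\xi\|W_{j\cdot}\|\le C\delta\xi c_j$. This proves the claim.

Apply the claim at the deterministic point $s=\tau_j$. By Lemma 2, the time $\hat\tau_j=\tau(\hat a_j)$ satisfies
$$\|\hat\tau_j-\tau_j\|_{L^2}\le C\xi.\tag{4}$$

*Backward phase.* Starting from the exact output splines, compute
$$\hat E_j(t)=\sum_kW_{kj}\tilde E_k(t\vee\hat\tau_j),$$
and round $\hat E_j$ to $\tilde E_j$. The induction for (2) loses only a factor $3$ per layer. So $V(\hat E_j)\le Cc_j$, and each rounding error is at most $C\xi$.

Condition on the forward phase, and let $E'$ solve (1) exactly with times $\hat\tau$. The points $t\vee\hat\tau_j$ are now deterministic. The same decomposition into two sums gives $\|\hat E_j(t)-E'_j(t)\|_{L^2}\le C\xi c_j$ for every $t$. Lemma 3 and (4) give $\mathbb E\|E'(0)-E(0)\|^2\le C\xi^2$.

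Use $\hat E^l(0)$ and the exact $h^{l-1}(0)$ in Definition 3. The resulting estimate $Y(\xi)$ satisfies $\mathbb E\|Y(\xi)-G_x\|^2\le C\xi^2$.

*Cost.* By Hölder's inequality, $\sum_j\sqrt{c_j}\le m^{3/4}A^{1/2}$ in each layer. So the rounded splines of a layer have total size at most $S=C(m+\xi^{-1/2}m^{3/4})$.

Merge their sorted knot lists once, in $O(S\log(2m))$ operations. Each node of the adjacent layer then forms, truncates and rounds its spline in $O(S)$ operations. The total is at most $CmS$.

Alternatively, omit all rounding. Every knot is then one of the $N\le Dm$ opening times, and $G_x$ is computed exactly in $Cm^3$ operations.

*Removing the bias.* Draw $r\ge1$ with probability $3\cdot4^{-r}$. Using independent runs, return
$$Y(\xi)+\tfrac{4^r}{3}\big(Y(4^{-r}\xi)-Y(4^{1-r}\xi)\big).$$
The expectation telescopes to $G_x$. The mean squared error is at most $C\xi^2(1+\sum_r4^r16^{-r})$. The cost bound is multiplied by at most $C\sum_r4^{-r}2^r$. Both series converge. ∎

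### 3.4 Momentum games

Fix $0<\delta\le\epsilon\le1$. An estimator $\hat G(w)$ is **admissible** if, on $\mathcal B$,
$$\|\mathbb E\hat G-G\|\le C\delta,\qquad\mathbb E\|\hat G-\mathbb E\hat G\|^2\le C\epsilon^{3/2}.$$

We handle the constraint with a penalty and a safeguard. Let $\Theta$ be the radial map $w\mapsto\chi(\|w\|)w/\|w\|$, where $\chi(r)=r$ for $r\le R+1$ and $\chi'(r)=\max(0,R+2-r)$ afterwards. It takes values in $\mathcal B$, and its derivative is bounded by $C$ and $C$-Lipschitz. Define
$$\Phi(w)=F(\Theta(w))+\frac{\operatorname{dist}(w,\mathcal H)^2}{2\delta},\qquad\nu(w)=\frac{w-\operatorname{Proj}_{\mathcal H}(w)}{\delta}.$$

The vector $\nu(w)$ is the gradient of the penalty. It is $(1/\delta)$-Lipschitz, and normal to $\mathcal H$ at the projection of $w$. By Proposition 2, there is a constant $C_0$ such that, on all of $\mathbb R^d$,
$$\|\nabla\Phi(w)-\nabla\Phi(w')\|\le(C_0/\delta)\|w-w'\|+C\delta.\tag{5}$$
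Set $\eta=\delta/(2C_0)$ and $K=\lceil\epsilon^{-1/2}\rceil$.

**Definition 4 (momentum game).** Partition the coordinates among players $i$, for instance one player per unit or filter. Play starts at $w_{\rm init}\in\mathcal H$ and proceeds in epochs. Each epoch starts at the last point of the previous one, denoted $w_0$. In rounds $t=1,\dots,K$:

1. Each player chooses its block $u_{t,i}$ of a momentum vector $u_t$.
2. A number $\theta_t$ is drawn uniformly from $[0,1]$. Set $y_t=w_{t-1}-\theta_tu_t$ and $\omega_t=1-\theta_t$.
3. With a fresh admissible estimate, set $g_t=\Theta'(y_t)^\top\hat G(\Theta(y_t))+\nu(y_t)$ and $w_t=y_t-\eta g_t$.
4. Player $i$ observes $\omega_t$ and $g_{t,i}$. It incurs $q_{t,i}(u_{t,i})$, where
$$q_{t,i}(u)=-\omega_t\langle g_{t,i},u\rangle+\frac{\|u\|^2}{2\eta K}.$$

The *output* of the epoch is $\bar w=\operatorname{Proj}_{\mathcal H}(y_1)$.

The *net regret* of a player in an epoch is its regret beyond the standard bound for online gradient descent:
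$$\mathrm{NRegret}_i=\sum_tq_{t,i}(u_{t,i})-\min_u\Big\{\sum_tq_{t,i}(u)+\frac{\|u\|^2}{\eta}\Big\}-\frac\eta4\sum_t\|g_{t,i}\|^2.$$

The next lemma is a case of the bound for composite mirror descent [23].

**Lemma 5 (gradient descent players).** *The following strategy has $\mathrm{NRegret}_i\le0$:*
$$u_{1,i}=0,\qquad u_{t+1,i}=\frac{u_{t,i}+\frac\eta2\omega_tg_{t,i}}{1+1/(2K)}.\tag{6}$$

*Proof.* Drop the index $i$. The point $u_{t+1}$ minimizes $q_t(u)+\|u-u_t\|^2/\eta$. So, for every $u$,
$$q_t(u_{t+1})-q_t(u)\le\big(\|u-u_t\|^2-\|u-u_{t+1}\|^2-\|u_{t+1}-u_t\|^2\big)/\eta.$$
Young's inequality gives
$$q_t(u_t)-q_t(u_{t+1})\le\frac\eta4\|g_t\|^2+\frac{\|u_{t+1}-u_t\|^2}\eta+\frac{\|u_t\|^2-\|u_{t+1}\|^2}{2\eta K}.$$
Add the two inequalities and telescope. ∎

## 4 Accelerated Deep Online Optimization

### 4.1 An accelerated local-to-global guarantee

**Theorem 1 (accelerated local-to-global convergence).** *There is $\epsilon_0>0$, depending only on $D,R,P,\beta$, such that the following holds for $0<\delta\le\epsilon\le\epsilon_0$. Suppose that the players' actions are square-integrable and that in each epoch, conditionally on the past,*
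$$\mathbb E\sum_i\mathrm{NRegret}_i\le\delta\epsilon.$$

1. **Convergence.** *There is a stopping time $T$ with $\mathbb ET\le C/(\delta\epsilon)$ such that the output $\bar w$ of epoch $T$ is $(C\delta,C\epsilon)$-critical, and $\mathbb Ef(\bar w)\le f(w_{\rm init})+C\delta$. The expected number of rounds is at most $C\delta^{-1}\epsilon^{-3/2}$.*

2. **Typical epochs.** *For every $M\ge C/(\delta\epsilon)$, the output of an epoch drawn uniformly from the first $M$ is $(C\delta,C\epsilon)$-critical with probability at least $9/10$.*

3. **Cost.** *Strategy (6) with spline backpropagation satisfies the hypotheses. Apart from one projection onto $\mathcal H$ per round, the expected cost of part 1, or of part 2 with the smallest $M$, is at most*
$$C\,\delta^{-1}\epsilon^{-3/2}\min\Big\{m,\;1+(nm\,\epsilon^{3/2})^{-1/4}\Big\}\;\le\;C\,\delta^{-1}\epsilon^{-9/5}\quad\text{passes.}$$

Dividing $\delta$ and $\epsilon$ by a constant gives $(\delta,\epsilon)$-critical points at the same rates. The bound on the loss in part 1 matters because networks can have uninformative critical points at which all gates are shut.

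*Proof.* **Step 1: one round.** In Steps 1 and 2, expectations are conditional on the start of an epoch. Let $\mu_t$ be the mean of $g_t$ given the past, $u_t$ and $\theta_t$. Admissibility and Proposition 2 give
$$\|\mu_t-\nabla\Phi(y_t)\|\le C\delta,\qquad\mathbb E\|g_t-\mu_t\|^2\le C\epsilon^{3/2}.$$

The function $\Phi$ is differentiable and locally Lipschitz. By Fubini's theorem,
$$\int_0^1\big[\Phi(w)-\Phi(w-\theta u)\big]d\theta=\int_0^1(1-\theta)\langle\nabla\Phi(w-\theta u),u\rangle\,d\theta.$$
Replacing $\nabla\Phi(y_t)$ by $\mu_t$ costs at most $C\delta\|u_t\|$. Young's inequality then gives
$$\mathbb E[\Phi(w_{t-1})-\Phi(y_t)]\ge\mathbb E\Big[\omega_t\langle g_t,u_t\rangle-\frac{\|u_t\|^2}{4\eta K}\Big]-C\eta K\delta^2.\tag{7}$$

For the gradient step, (5) and the choice of $\eta$ give
$$\Phi(y_t)-\Phi(w_t)\ge\eta\langle\mu_t,g_t\rangle-\tfrac\eta4\|g_t\|^2-C\delta\eta\|g_t\|.$$
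We have $\mathbb E\langle\mu_t,g_t\rangle\ge\mathbb E\|g_t\|^2-C\epsilon^{3/2}$ and $C\delta\|g_t\|\le\frac14\|g_t\|^2+C\delta^2$. Hence
$$\mathbb E[\Phi(y_t)-\Phi(w_t)]\ge\tfrac\eta2\mathbb E\|g_t\|^2-C\eta\epsilon^{3/2}.\tag{8}$$

**Step 2: one epoch.** Put $Z=\sum_t\omega_tg_t$. The minima in the definition of net regret sum, over players, to
$$\min_u\Big\{-\langle Z,u\rangle+\frac3{2\eta}\|u\|^2\Big\}=-\frac\eta6\|Z\|^2.$$
Therefore
$$\sum_t\omega_t\langle g_t,u_t\rangle=\frac\eta6\|Z\|^2+\sum_t\frac{\|u_t\|^2}{2\eta K}-\frac\eta4\sum_t\|g_t\|^2-\sum_i\mathrm{NRegret}_i.$$
Sum (7) and (8) over the epoch. The error terms total at most $C\eta K^2\delta^2+C\eta K\epsilon^{3/2}\le C\delta\epsilon$, so
$$\mathbb E[\Phi(w_0)-\Phi(w_K)]\ge\mathbb E\Big[\frac\eta6\|Z\|^2+\sum_t\frac{\|u_t\|^2}{4\eta K}+\frac\eta4\sum_t\|g_t\|^2\Big]-C\delta\epsilon.\tag{9}$$

We extract three quantities from the epoch.

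- The distance travelled is at most $\Lambda=\sum_t(\|u_t\|+\eta\|g_t\|)$. By Cauchy–Schwarz, the two sums in (9) total at least $\Lambda^2/(8\eta K^2)$.
- Let $\bar Z=\sum_t\omega_t\mu_t$. Orthogonality of martingale differences gives $\mathbb E\|Z-\bar Z\|^2\le CK\epsilon^{3/2}\le C\epsilon$.
- Let $\Omega=\sum_t\omega_t$. Jensen's inequality gives $\mathbb E\sqrt{K/\Omega}\le\mathbb E\,\omega_1^{-1/2}=2$.

Define
$$X=\frac{\|\bar Z\|^2}{\epsilon}+\frac{\Lambda^2}{\delta^2}+\sqrt{\frac K\Omega}.$$
Since $\eta=\delta/(2C_0)$ and $K^2\le4/\epsilon$, inequality (9) yields constants $C_1,C_2\ge1$ with
$$\mathbb E[\Phi(w_0)-\Phi(w_K)]\ge\frac{\delta\epsilon}{C_1}\,(\mathbb EX-C_2).\tag{10}$$
Call the epoch *good* if $X\le20C_2$.

**Step 3: good epochs are critical.** Put $\alpha_t=\omega_t/\Omega$. In a good epoch, all the points $y_t,w_t$ lie within $C\delta$ of each other, and
$$\Big\|\sum_t\alpha_t\mu_t\Big\|=\frac{\|\bar Z\|}{\Omega}\le\frac{C\sqrt\epsilon}{K}\le C\epsilon.\tag{11}$$

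Since $\|\mu_t-\nu(y_t)\|\le C$, the vector $\bar\nu=\sum_t\alpha_t\nu(y_t)$ has norm at most $C$. The vectors $\nu(y_t)$ differ from each other by at most $C$, so each has norm at most $C$. It follows that all points of the epoch, and their projections, lie within $C\delta$ of $\bar w$. For $\epsilon_0$ small enough, $\Theta$ is the identity near these points.

Let $\mathbb P$ be the law of $y_t+s\sigma(y_t)$, where $t$ has law $\alpha$ and $s$ is uniform. Its mean gradient is $\bar g=\sum_t\alpha_t\bar G(y_t)$. By Proposition 2, admissibility and (11), we have $\|\bar g+\bar\nu\|\le C\epsilon$.

For $v\in\mathcal H$, normality gives
$$\langle\nu(y_t),v-\bar w\rangle\le\langle\nu(y_t),\operatorname{Proj}_{\mathcal H}(y_t)-\bar w\rangle\le C\delta.$$
Hence $\langle\bar g,\bar w-v\rangle\le2R\|\bar g+\bar\nu\|+C\delta\le C\epsilon$. So $\bar w$ is $(C\delta,C\epsilon)$-critical. Since $|F-f|\le C\delta$ on $\mathcal B$, we also have
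$$f(\bar w)\le\Phi(w_K)+C\delta.\tag{12}$$

**Step 4: counting epochs.** Let $\Phi_k$ be the value of $\Phi$ after $k$ epochs. Then $\Phi_0\le f(w_{\rm init})+C\delta$ and $\Phi_0-\inf\Phi\le C$.

Let $T$ be the first good epoch and put $T_M=\min(T,M)$. Every epoch before $T$ has $X>20C_2$. Summing (10) up to $T_M$ gives
$$\Phi_0-\mathbb E\Phi_{T_M}\ge\frac{C_2\delta\epsilon}{C_1}\,(19\,\mathbb ET_M-20).$$
Let $M\to\infty$. This gives $\mathbb ET\le C/(\delta\epsilon)$ and, by Fatou's lemma, $\mathbb E\Phi_T\le\Phi_0+C\delta\epsilon$. With (12), this proves part 1.

Averaging (10) over $M\ge C/(\delta\epsilon)$ epochs shows that a uniformly drawn epoch has $\mathbb EX\le2C_2$. Markov's inequality proves part 2.

**Step 5: cost.** Apply Proposition 3 independently to each example, with $\xi^2=n\epsilon^{3/2}$, and average the results. The estimator is unbiased with variance at most $C\epsilon^{3/2}$, so it is admissible. Lemma 5 gives the regret hypothesis. The actions are square-integrable by induction over rounds, because $\nu$ grows at most linearly.

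Conditionally on the past, a round costs at most $C\min\{m,1+Q\}$ passes in expectation, where $Q=(nm\epsilon^{3/2})^{-1/4}$. Finally,
$$\min\{m,Q\}\le m^{1/5}Q^{4/5}=n^{-1/5}\epsilon^{-3/10}.$$
Multiplying by the expected number of rounds proves part 3. ∎

**Remark 1 (sparse or unbalanced layers).** Suppose the network has $L$ nodes and edges in total, so that ordinary backpropagation costs $O(nL)$. Every $p_j$ is at most $1+\sqrt{A/\xi}$. If knots are merged separately at each node, Proposition 3 costs $CL(1+\xi^{-1/2})\log(2m)$. For every shape of network, the total is therefore that of $O(\delta^{-1}\epsilon^{-15/8}\log(2m))$ ordinary backpropagation passes.

### 4.2 Unmodified backpropagation

The direction $\sigma(w)$ does not depend on the data. So the sweep can also be sampled with an ordinary gradient oracle.

**Corollary 1 (gradient queries and minibatches).** *With strategy (6), parts 1 and 2 of Theorem 1 are attained in $O(\delta^{-1}\epsilon^{-3/2})$ expected rounds using either of the following:*

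1. *$O(\delta^{-1}\epsilon^{-9/4})$ expected evaluations of $\nabla f$, and no other access to the data;*
2. *minibatches of $\lceil\epsilon^{-3/2}\rceil$ single-example gradients, hence $O(\delta^{-1}\epsilon^{-3})$ in expectation.*

*Proof.* Both estimators below have mean $\bar G$. By Proposition 2, it suffices to bound their variance by $C\epsilon^{3/2}$.

For part 2, draw an example and a uniform point of the sweep independently for each member of the minibatch. Each gradient has norm at most $C$, which gives the bound.

For part 1, split $[0,1]$ into $p=\lceil\epsilon^{-3/4}\rceil$ equal open intervals. Draw one uniform point from each, independently, and average the corresponding values of $\nabla f$.

Fix an example and two points $s,s'$ of one interval $I$. Between them, $e^D$ and $h^l$ change by at most $C/p$. A change of gate in (3) contributes at most $Cc_j$, and occurs only if $\tau_j\in I$. By downward induction, the squared distance between the two gradients is at most
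$$C\Big(p^{-2}+\sum_{j:\,\tau_j\in I}c_j^2\Big).$$
These bounds sum to at most $C$ over all intervals. By Jensen's inequality, the variances of the $p$ sampled values of $\nabla f$ also sum to at most $C$. Their average therefore has variance at most $C/p^2$. ∎

### 4.3 Signals and equilibria

Let $f_z$ denote the training loss with all gates frozen at their values at $z$. This is how deviations are evaluated in [1].

**Corollary 2 (localized equilibrium).** *Let $\mathbb P$ be the signal of a good epoch, which is supported within $C\delta$ of $\bar w$.*

1. **Frozen gates.** *Suppose that the losses $\ell_x$ are convex, that $\mathcal H=\prod_i\mathcal H_i$, and that each player's coordinates lie in one layer. Then*
$$\sum_i\max_{v_i\in\mathcal H_i}\mathbb E_{z\sim\mathbb P}\big[f(z)-f_z(v_i,z_{-i})\big]\le C\epsilon.$$
2. **Moving gates.** *For every joint deviation $v$ with $\|v\|\le1$,*
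$$\big|\mathbb E_{z\sim\mathbb P}[f(z+v)-f(z)]-\langle\bar g,v\rangle\big|\le C\delta\|v\|+C\|v\|^2/\delta.$$

Away from the boundary, part 2 says that no coalition gains more than $C\epsilon\|v\|$ in the true loss from a shift of norm at most $\delta\epsilon$.

*Proof.* With gates frozen, the output is affine in the parameters of one layer. So $f_z(\cdot,z_{-i})$ is convex, with gradient $\nabla_if(z)$ at $z_i$ for $\mathbb P$-almost every $z$. The sum in part 1 is therefore at most
$$\max_{v\in\mathcal H}\mathbb E\langle\nabla f(z),z-v\rangle\le C\delta+\max_{v\in\mathcal H}\langle\bar g,\bar w-v\rangle\le C\epsilon.$$

For part 2, condition on the index $t$. Since $\sigma$ is $C\delta$-Lipschitz, the expected change in $f$ is within $C\delta\|v\|$ of $F(y_t+v)-F(y_t)$. Apply Proposition 2 along the segment from $y_t$ to $y_t+v$, and average over $t$. ∎

## 5 Conclusion

Low regret on weights does not force a network toward critical points. Low net regret on momenta does, and the monotone gates make the rate polynomially faster than the generic one. Two questions remain open. One is whether $O(\delta^{-1}\epsilon^{-3/2})$ passes suffice for every width and sample size. The other is whether the method extends to max-pooling with tied biases, whose gates a common bias shift does not control.
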